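# Non-Bayesian Testing of an Expert from a Corrupted Record

Claude

*Autonomous unpublished manuscript*

**Abstract**

A potential expert announces the distribution of a process and is tested on a single record of it, which may contain errors. We ask how much error the category test of Dekel and Feinberg can tolerate, among tests that pass a true expert with probability one however the permitted errors are placed. For binary outcomes, suppose that the correct entries among the first $t$ eventually lead the wrong ones by at least a known margin $m(t)$. There are exactly three cases. If $m$ is unbounded above, a Borel test confines any non-expert, even one who randomizes, to a category 1 set of records. If $m$ is so low that a fair random walk eventually stays above it, then announcing a fair coin passes on every record. In between, for instance when at most half of the entries are wrong, a Borel test can still confine each prediction to a category 1 set. Yet against *every* Borel test a randomizing non-expert then passes on every record with probability arbitrarily close to one. We also obtain the first conclusion whenever a realization in a Polish space is observed only up to an analytic equivalence relation with category 1 classes. **JEL Classification:** C12, D83

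## 1 Introduction

We study the testing of an expert when the tester cannot fully trust her data. Bob claims to know the law of a stochastic process. Alice has no prior, either about the process or about Bob, and must grade him on one observation. What she sees is a *record* of the realization. Some entries may have been misreported, the series may have been spliced together from several sources, or she may be unable to tell certain realizations apart. She knows which records each realization can produce, but she has no more of a probabilistic model for the errors than for the process.

For exact records, Dekel and Feinberg (2005) solved her problem with category. Every distribution is carried by a category 1 set, and only a category 1 set of distributions gives such a set positive probability (their Proposition 1 and Theorem 3). They remark that the method needs no sequential structure and applies to Polish spaces. Our question is how far it goes when the observation is degraded. We consider three requirements.

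1. If Bob announces the true distribution, then with probability one he passes on every record that the realization can produce.
2. Each announcement passes on only a category 1 set of records.
3. If Bob draws his announcement from a lottery, there is still a single category 1 set outside which he almost surely fails.

Following Dekel and Feinberg, we call a test *good* if it has the first two properties. We call it *immune* if it has all three.

The third property matters because of the calibration literature. Foster and Vohra (1998) showed that a forecaster who knows nothing can be calibrated on every realization by randomizing. Sandroni (2003), Shmaya (2008) and Olszewski and Sandroni (2008) extended this to broad classes of tests that use only part of Bob's announcement, such as his forecasts along the realized path. Tests that read the whole announcement can do better. Dekel and Feinberg (2006) built one that cannot be manipulated, using the continuum hypothesis. Olszewski and Sandroni (2009) removed that hypothesis with an explicit test, under which every lottery fails outside a category 1 set of realizations. These are the results closest to ours, and both assume exact records. Corrupted and coarsened data have been studied in tests based on finite samples (Acharya, Sun and Zhang, 2021; Ferreira Pinto and Harms, 2023), but there the hypothesis is not chosen strategically.

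One might expect that errors which leave room for a good test also leave room for an immune one. For coarse observation this is correct. Suppose Alice learns only the class of the realization under an analytic equivalence relation. Property 2 plainly requires every class to be category 1. We show that this condition alone yields a Borel immune test. The classes need not form a Polish space, so the result does not follow by applying the known tests to a quotient. For example, Alice may be unable to distinguish sequences that differ on a set of dates of density zero.

For misreported entries the expectation is wrong. Suppose that the correct entries among the first $t$ eventually lead the wrong ones by at least $m(t)$. If $m$ is unbounded above, however slowly it grows, there is a Borel immune test. If $m=0$, so that up to half of the entries may be wrong, there is still a Borel good test. But now every Borel test with property 1 can be manipulated on every record, although it may read the whole announcement and the whole infinite record. Good tests survive until $m$ falls to about $-\sqrt{2t\log\log t}$. Our main result, Theorem 8, gives the classification for every $m$.

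The reason for the lower bound is as follows. The test of Olszewski and Sandroni rejects records that repeatedly follow some reference path for a surprisingly long time and then leave it. Suppose one realization can account for a whole sequence of records, provided each branches off from an earlier one sufficiently late. Alice must then forgive such departures. We show that this defeats all Borel tests, and that an allowance of one half is enough to produce it.

Section 2 constructs the tests, proves the lower bound and combines the two. Section 3 treats spliced records, errors that favor Bob, and the role of the continuum hypothesis.

## 2 The Limits of a "Good" Test When the Record Has Errors

Let $\Omega$ and $X$ be Polish spaces of realizations and records. The set $\Delta(\Omega)$ of Borel probability measures carries the weak\* topology. A set is *category 1* if it is a countable union of nowhere dense sets. A set is *analytic* if it is a continuous image of a Borel set, and *coanalytic* if its complement is analytic.

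A *noise* is an analytic set $R\subset\Omega\times X$. Its section $R(\omega)$ is the set of records that $\omega$ can produce, and $R(B)=\bigcup_{\omega\in B}R(\omega)$. A *test* is a set $T\subset\Delta(\Omega)\times X$. Its section $T_\mu$ is the set of records on which the announcement $\mu$ passes.

The test *passes the expert* if for every $\mu$ there is a Borel set $B$ with $\mu(B)=1$ and $R(B)\subset T_\mu$. It does so *with error* $\alpha$ if we require only $\mu(B)\ge1-\alpha$. A test that passes the expert is

- *good* if every $T_\mu$ is category 1;
- *immune* if for every lottery $\zeta\in\Delta(\Delta(\Omega))$ there is a category 1 set that contains $T_\mu$ for $\zeta$-almost every $\mu$;
- *manipulable* if for every $c<1$ there is a lottery $\zeta$ with $\zeta\{\mu:x\in T_\mu\}\ge c$ for all $x\in X$.

An immune test is good and is not manipulable.

We use four results of descriptive set theory. The numbers refer to Kechris (1995), and all spaces are Polish.

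**(A)** (Kechris, Louveau and Woodin, 1987; 21.22.) Let $A$ be analytic and disjoint from $D$. If no $F_\sigma$ set contains $A$ and misses $D$, there is a Cantor set $P\subset A\cup D$ in which $P\cap D$ is countable and dense.

**(B)** (Saint Raymond, 1976; 35.45.) Let $A,A'\subset\Omega\times X$ be analytic, and suppose that for each $\omega$ some $\sigma$-compact set contains $A(\omega)$ and misses $A'(\omega)$. Then there are countably many Borel sets with compact sections whose union contains $A$ and misses $A'$.

**(C)** (29.26.) If $A\subset Z\times\Omega$ is analytic and $r$ is real, then $\{(z,\mu):\mu(A(z))>r\}$ is analytic.

**(D)** (First reflection theorem; 35.10.) Let $\Phi$ be a property of subsets of $Y$ such that $\{z:A(z)\text{ has }\Phi\}$ is coanalytic for every coanalytic $A\subset Z\times Y$. Then every coanalytic set with $\Phi$ has a Borel subset with $\Phi$.

We also use the fact that a Borel set with compact sections has a Borel projection.

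We begin with a sufficient condition for immunity. Let
$$C_k(R)=\{(x_1,\dots,x_k):\ x_1,\dots,x_k\in R(\omega)\text{ for some }\omega\}$$
be the set of $k$-tuples of records that have a common source.

**Theorem 1** *Suppose that $X$ has no isolated points and that $C_k(R)$ is category 1 in $X^k$ for some $k$. Then there is a Borel immune test.*

**Proof.** Embedding $X$ as a dense $G_\delta$ in a compact metric space does not affect category, so assume that $X$ is compact. Let $N\supset C_k(R)$ be a category 1 $F_\sigma$ set. By Baire's theorem in $X^{\mathbb N}$, there is a dense set $D=\{d_1,d_2,\dots\}$ such that no $k$-tuple of distinct points of $D$ lies in $N$.

We claim that for each $\omega$ some $F_\sigma$ set contains $R(\omega)\setminus D$ and misses $D$. Otherwise (A) gives a Cantor set $P$ such that $P\setminus D\subset R(\omega)$ and $P\cap D$ is dense in $P$. Tuples of distinct points of $P\cap D$ are dense in $P^k$ and avoid $N$. As $N$ is $F_\sigma$, the set $N\cap P^k$ is category 1 in $P^k$. Since $(P\setminus D)^k$ is a dense $G_\delta$ in $P^k$, it has a point outside $N$. But it is contained in $C_k(R)$, a contradiction.

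By (B) there are Borel sets $K_1\subset K_2\subset\cdots$ with compact sections that cover $R\setminus(\Omega\times D)$ and miss $\Omega\times D$. Let $h_\omega(i)$ be the least $n$ such that the closed ball of radius $2^{-n}$ about $d_i$ misses $K_i(\omega)$. This is a Borel function of $\omega$.

The remainder adapts the construction of Olszewski and Sandroni (2009). For $h\in\mathbb N^{\mathbb N}$ put
$$N_h=D\cup\{x:\operatorname{dist}(x,d_i)>2^{-h(i)}\text{ for all but finitely many }i\}.$$
Every tail of $(d_i)$ is dense, so $N_h$ is category 1. Also $R(\omega)\subset N_{h_\omega}$, and $N_h\subset N_{h'}$ whenever $h\le h'$ eventually.

Let $h_\mu(i)$ be the least $n$ with $\mu\{\omega:h_\omega(i)>n\}\le2^{-i}$, and define the Borel test $T_\mu=N_{h_\mu}$. By the Borel–Cantelli lemma, the set
$$B_\mu=\{\omega:h_\omega\le h_\mu\text{ eventually}\}\tag{1}$$
has $\mu$-probability one, and $R(B_\mu)\subset T_\mu$. Given a lottery $\zeta$, let $h_\zeta(i)$ be the least $n$ with $\zeta\{\mu:h_\mu(i)>n\}\le2^{-i}$. The same lemma gives $T_\mu\subset N_{h_\zeta}$ for $\zeta$-almost every $\mu$. ■

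**Corollary 2** *Let $X=\Omega$ and let $R$ be an analytic equivalence relation. A good test exists if and only if every class is category 1. In that case there is a Borel immune test in which every $T_\mu$ is a union of classes. In particular, every probability measure is then carried by a category 1 Borel union of classes.*

**Proof.** The Dirac measure at $\omega$ must pass on the whole class of $\omega$, which gives necessity. If all classes are category 1, then $\Omega$ has no isolated points, and $C_2(R)=R$ is category 1 by the Kuratowski–Ulam theorem. Take $T$ from Theorem 1 and $B_\mu$ from (1). The sets
$$A=\{(\mu,x):x\in R(B_\mu)\},\qquad A'=\{(\mu,x):x\in R(\Omega\setminus T_\mu)\}$$
are analytic and disjoint, and their sections are unions of classes. By Lusin's separation theorem, $A$ lies in a Borel set that misses $A'$. Saturating the sections of that set under $R$ gives an analytic set that still misses $A'$. Alternate these two operations. The union of the resulting sequence is Borel, is saturated, and lies between $A$ and $T$. ■

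From now on $X=\{-1,1\}^{\mathbb N}$, $\lambda$ is the fair coin measure, and $[s]$ is the set of records that begin with the finite history $s$. The next condition gives goodness only.

**Proposition 3** *Suppose that $R\subset\bigcup_nR_n$, where each $R_n$ is closed and $\lambda(R_n(\omega))=0$ for all $\omega$. Then there is a Borel good test.*

**Proof.** Take the $R_n$ increasing, and enumerate the finite histories as $s_1,s_2,\dots$. Fix $\mu$ and $i$. The fraction of histories $s$ of length $t$ for which $[s]$ meets $R_i(\omega)$ tends to zero for every $\omega$, and so does its $\mu$-expectation. Averaging over the extensions of $s_i$ of a large length, we find one, $s$, with
$$\mu\{\omega:R_i(\omega)\cap[s]\ne\emptyset\}\le2^{-i}.$$
Let $s_i(\mu)$ be the first such extension, and let $T_\mu$ consist of the records that lie in only finitely many of the sets $[s_i(\mu)]$. This test is Borel, and the complement of $T_\mu$ is a dense $G_\delta$. By the Borel–Cantelli lemma, $R(\omega)\subset T_\mu$ for $\mu$-almost every $\omega$. ■

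We turn to the lower bound. Let $\tau$ be a Borel function that assigns a date to each finite list of records. A sequence of records $y^1,y^2,\dots$ *obeys* $\tau$ if each $y^{k+1}$ agrees with one of $y^1,\dots,y^k$ through date $\tau(y^1,\dots,y^k)$. We call $\tau$ a *waiting rule* for $R$ if every sequence that obeys it is contained in a single set $R(\omega)$.

**Theorem 4** *Let $\Omega$ be compact and let $R$ be a closed noise with a waiting rule. If a Borel test $T$ passes the expert with error $\alpha$, then for every $c<1-\alpha$ there is a lottery $\zeta$ such that $\zeta\{\mu:x\in T_\mu\}\ge c$ for all $x\in X$.*

The use of a minimax theorem to manipulate a test goes back to Sandroni (2003). Here Bob's payoff has no continuity, so we first extract a suitable compact set of announcements by the method of Choquet's (1959) capacitability theorem.

**Proof.** Assume $c\ge0$ and fix $c'$ with $c<c'<1-\alpha$.

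*Step 1: closed subsets of the passing sets.* The set $P=\{(\mu,\omega):R(\omega)\subset T_\mu\}$ is coanalytic. It has the property that its section at each $\mu$ has $\mu$-probability greater than $c'$. By (C), applied to complements, this property meets the hypothesis of (D). So a Borel set $P'\subset P$ has it too.

Give $P'$ a finer Polish topology with the same Borel sets. The nonempty compact subsets of $P'$ of the form $\{\mu\}\times B$ make up a closed subset of its hyperspace, and hence a continuous image of $\mathbb N^{\mathbb N}$. We obtain a continuous map $z\mapsto(\mu_z,B_z)$ on $\mathbb N^{\mathbb N}$ with $B_z$ compact. By inner regularity,
$$\text{for every }\mu\text{ there is }z\text{ with }\mu_z=\mu\text{ and }\mu(B_z)>c'.\tag{2}$$
Put $L_z=R(B_z)$. Then $L_z\subset T_{\mu_z}$, and $\{(z,x):x\in L_z\}$ is closed because $R$ is compact.

*Step 2: schemes.* We define *schemes* inductively. A measure $\nu\in\Delta(X)$ is a scheme with root $\nu$, and its value on a closed set $L$ is $\nu(L)$. A sequence of schemes $\sigma_1,\sigma_2,\dots$ whose roots converge to $\nu$ is a scheme $\sigma$ with root $\nu$ and value
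$$\sigma(L)=\limsup_n\sigma_n(L).$$
Thus a scheme is a tree of measures without infinite branches, in which the children of each nonterminal node converge to that node. Call $Z\subset\mathbb N^{\mathbb N}$ *rich* if for every scheme $\sigma$ there is $z\in Z$ with $\sigma(L_z)>c$.

We show that $\mathbb N^{\mathbb N}$ is rich. Fix $\sigma$ and put $\delta=c'-c$. We select nodes $\nu_1,\nu_2,\dots$ and construct random records $y^k$ with law $\nu_k$. The first node is the root. Each later node is a new child of an earlier one, scheduled so that every selected nonterminal node receives infinitely many children. (If the root is terminal, simply repeat $y^1$.)

Suppose $y^1,\dots,y^k$ have been constructed and a child of $\nu_i$ is due. Choose $t$ with
$$\Pr[\tau(y^1,\dots,y^k)>t]\le\delta2^{-k-1}.$$
Choose an unused child whose marginal on the first $t$ dates is within $\delta2^{-k-1}$ of that of $\nu_i$ in total variation. Couple $y^{k+1}$ to $y^i$ so that they agree through date $t$ with probability at least $1-\delta2^{-k-1}$.

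With probability at least $1-\delta$ the resulting sequence obeys $\tau$. On that event the set of $\omega$ with all $y^k\in R(\omega)$ is nonempty and compact, and we choose a point $\omega$ of it measurably. Off that event let $\omega$ be any fixed point. Apply (2) to the law of $\omega$. With some probability $c''>c'-\delta=c$, all the $y^k$ lie in $L_z$. Hence $\nu_k(L_z)\ge c''$ for every $k$. By induction from the terminal nodes, the scheme rooted at each selected node has value at least $c''$ on $L_z$. In particular $\sigma(L_z)>c$.

*Step 3: a compact set of announcements.* If an increasing union $\bigcup_nZ_n$ is rich, then some $Z_n$ is rich. Otherwise choose schemes with $\sigma_n(L_z)\le c$ for all $z\in Z_n$. Since $\Delta(X)$ is compact, a subsequence has convergent roots. This subsequence is a scheme with value at most $c$ on $L_z$ for every $z$ in the union, a contradiction.

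We can therefore choose $h(1),h(2),\dots$ successively so that each set
$$Z^n=\{z:z(i)\le h(i)\text{ for }i\le n\}$$
is rich. The set $Z=\bigcap_nZ^n$ is compact. Given $\nu\in\Delta(X)$, choose $z^n\in Z^n$ with $\nu(L_{z^n})>c$, and pass to a subsequence that converges to some $z\in Z$. A record that lies in infinitely many $L_{z^n}$ lies in $L_z$. By Fatou's lemma,
$$\text{for every }\nu\in\Delta(X)\text{ there is }z\in Z\text{ with }\nu(L_z)\ge c.\tag{3}$$

*Step 4: minimax.* For each $t$ consider the game in which Nature picks a history $s$ of length $t$, Bob picks $z\in Z$, and Bob wins if $[s]$ meets $L_z$. Bob has only finitely many payoff-distinct choices. By (3) and the minimax theorem, some $\zeta_t\in\Delta(Z)$ wins with probability at least $c$ against every $s$. Let $\zeta^*$ be the limit of a subsequence of $(\zeta_t)$.

Fix $x$. For each $r$ the set $\{z\in Z:[x_1,\dots,x_r]\cap L_z\neq\emptyset\}$ is closed and has $\zeta_t$-probability at least $c$ for $t\ge r$. So it has $\zeta^*$-probability at least $c$. These sets decrease to $\{z\in Z:x\in L_z\}$. The image of $\zeta^*$ under $z\mapsto\mu_z$ is the required lottery. ■

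We now apply this to misreported entries. Let $\Omega=X$ and write
$$S_t(\omega,x)=\sum_{i\le t}\omega_ix_i$$
for the number of correct entries minus the number of wrong ones. To obtain a waiting rule we must keep infinitely many such sums above one common bound. We cannot let them all drift upward, since two records may be opposite from some date on, and then one gains exactly what the other loses.

We need two preliminary facts. The first is a weak form of a theorem of Beck (1981), whose proof we include. Let $F(j)=4^{j+2}$.

**Lemma 5** *For any finite list of vectors $r(1),\dots,r(n)\in\{-1,0,1\}^d$ there are signs $\omega_i$ such that $\left|\sum_{i\le t}\omega_ir_j(i)\right|\le F(j)$ for all $t\le n$ and $j\le d$.*

**Proof.** A block of order $j$ is a set of $2^j$ signed dates whose signed sum vanishes in coordinates $1,\dots,j$. Start with the single dates, signed $+$. The blocks of order $j-1$ have at most $2^j+1$ possible sums in coordinate $j$. For each value, list the blocks with that sum by their last dates. Merge the first with the second, the third with the fourth, and so on, reversing the signs of one block in each pair. Set aside any block left over. Stop after order $d$.

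Say that $t$ splits a block if the block has a date $\le t$ and a date $>t$. For each value, at most one merged block is split by $t$ while neither of its halves is. Hence $t$ splits at most $\sum_{i\le j}(2^i+1)\le2^{j+2}$ blocks of order $j$. The dates set aside in the first $j$ rounds number at most $\sum_{i\le j}(2^i+1)2^{i-1}\le4^{j+1}$. Later rounds only reverse whole blocks of order $j$. So the partial sum in coordinate $j$ is at most $2^j2^{j+2}+4^{j+1}\le F(j)$ in absolute value. ■

The second fact assigns a reserve to each long-run pattern of a record. We work with finitely supported vectors, with unit vectors $\mathbf 1_j$. Let $U$ be the set of nonzero vectors with entries in $\{-1,0,1\}$, and let $\ell(u)$ be the last nonzero coordinate of $u$. Define even integers
$$H_j=12F(j+2),\qquad G_0=0,\qquad G_j=G_{j-1}+4(H_1+\dots+H_j).$$
For $v\in U$ with $J=\ell(v)$, put
$$g(v)=G_J+\sum_{j<J}H_jv_j^2,\qquad \theta_v=G_J-\sum_{j<J}H_jv_j^2,$$
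$$a(v,\theta)=-\sum_{j<J}2H_jv_j\mathbf 1_j-\theta v_J\mathbf 1_J\qquad(0\le\theta\le\theta_v).$$
These definitions are modeled on the quadratic scoring rule.

**Claim 6** *Let $u,v\in U$. Suppose that either $|a_j|\le2H_j$ for all $j$, or $a=a(v,\theta)$ for some $\theta\in[0,\theta_v]$. Suppose also that*
$$|e_j|\le H_j/2\ \text{ for all }j,\qquad|\langle e,v\rangle|\le H_1.\tag{4}$$
*Then $g(u)+\langle a+e,u\rangle\ge\langle e,v\rangle$. Equality holds if $u=v$ and $a=a(v,\theta_v)$.*

**Proof.** Let $I=\ell(u)$ and $J=\ell(v)$. First suppose that $a=a(v,\theta)$, $I=J$ and $u_J=v_J$. Then
$$g(u)+\langle a,u\rangle=(\theta_v-\theta)+\sum_{j<J}H_j(u_j-v_j)^2\ge|\langle e,u-v\rangle|,$$
which gives both assertions.

In every other case $\langle a+e,u\rangle\ge-G_{I-1}-3(H_1+\dots+H_I)$. Indeed, the term $-\theta v_Ju_J$, when present, can be negative only if $I>J$, and then $\theta\le G_{I-1}$. The remaining contribution of each coordinate $j\le I$ is at most $3H_j$ in absolute value. Thus $g(u)+\langle a+e,u\rangle\ge H_1\ge\langle e,v\rangle$. ■

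**Proposition 7** *For every integer $M\ge0$, the closed noise*
$$R^M=\{(\omega,x):S_t(\omega,x)\ge\min\{t,M\}\text{ for all }t\}$$
*has a waiting rule.*

**Proof.** Given any records $y^1,y^2,\dots$, we build $\omega$ in stages. Stage $k$ uses only $y^1,\dots,y^k$ and fixes $\omega$ through a date $t_k$. Along the way we define $\tau$, and we verify the required inequalities for sequences that obey it. Write $S_t(y)$ for $S_t(\omega,y)$.

*Coordinates.* The $k$-*column* at date $t$ is $(y^1_t,\dots,y^k_t)$. It is *recurrent* if it occurs at infinitely many dates. We label the recurrent $k$-columns $1,\dots,n_k$ by induction, starting with label 1 for the empty column. A recurrent $k$-column with label $j$ has one or two recurrent extensions. One of them keeps the label $j$. The other, if there is one, receives the next unused label $j'$, and we set $p(j')=j$.

Let $\pi^i_j$ be the $i$-th entry of the $k$-column with label $j$. It is the same for all $k$ for which it is defined. Put
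$$b^1=\mathbf 1_1,\quad b^j=b^{p(j)}+2\cdot\mathbf 1_j,\qquad u^i_1=\pi^i_1,\quad u^i_j=\tfrac12\left(\pi^i_j-\pi^i_{p(j)}\right)\quad(j\ge2).$$
Then $u^i\in U$, its coordinates beyond $n_i$ vanish, and $\langle b^j,u^i\rangle=\pi^i_j\in\{-1,1\}$. Hence
$$y^i_t=\langle b^j,u^i\rangle\quad\text{if }i\le k\text{ and the }k\text{-column at }t\text{ has label }j.\tag{5}$$

*The invariant.* We maintain an integer vector $w$, with $w_j$ even for $j\ge2$, and the inequalities
$$S_t(y^i)\ge M+2H_1+g(u^i)+\langle w,u^i\rangle.\tag{6}$$
At date $t_k$ we require that (6) hold for all $i\le k$, that $w$ vanish beyond $n_k$, that $|w_j|\le H_j/2$ for all $j$, and that all later $k$-columns be recurrent. In stage 1 we take $w=0$ and let $\omega$ copy $y^1$ through a sufficiently late date $t_1$.

*Stage $k+1$.* Write $y=y^{k+1}$ and $v=u^{k+1}$. The stage has three phases. In the first two, each date carries the label of its $k$-column. In the third, it carries the label of its $(k+1)$-column. At a date $t$ with label $j$ we add $\omega_tb^j$ to $w$. By (5), this preserves (6) for $i\le k$ throughout the stage, and for $i=k+1$ during the third phase.

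In the first and third phases we move a planned vector $a$, initially equal to $w$, in steps $\pm\mathbf 1_1$ or $\pm2\cdot\mathbf 1_j$ with $j\ge2$. For a step in coordinate 1 we reserve the next date with label 1 and give it the appropriate sign. For a step in coordinate $j\ge2$ we reserve the next date with label $j$ and then the next date with label $p(j)$, and give them the appropriate opposite signs. The phase ends with its last step.

The unreserved dates of each phase are signed by Lemma 5. The vector assigned to a date $t$ with label $j$ is
$$\left(y_t,\ \langle b^j,v\rangle,\ b^j_1,\ b^j_2/2,\ b^j_3/2,\dots\right).$$
Let $e$ be the sum of $\omega_tb^j$ over the unreserved dates of the stage so far. As there are three phases, $|e_j|\le6F(j+2)$ and $|\langle e,v\rangle|\le3F(2)$, so (4) holds at all times. We have $w=a+e$, except between the two dates of a step, when each $\langle w,u^i\rangle$ differs from $\langle a+e,u^i\rangle$ by 1.

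*Phase 1.* Move the first $n_k$ coordinates of $a$, one at a time and monotonically, to those of $a(v,0)$. If $\ell(v)\le n_k$, continue through the points $a(v,\theta)$ to $a(v,\theta_v)$. If $\ell(v)>n_k$, instead reset the coordinates of $a$ and $w$ beyond $n_k$ to those of $a(v,\theta_v)$. The reset takes no time, and it does not affect (6) for $i\le k$.

The end date of this phase depends on $y$ only through $v_1,\dots,v_{n_k}$ and whether $\ell(v)\le n_k$. Define $\tau(y^1,\dots,y^k)$ to be the latest of these finitely many possible end dates. If the sequence obeys $\tau$, then $y$ agrees with some $y^i$, $i\le k$, through the end of the phase. At that date $w=a(v,\theta_v)+e$, so (6) and both parts of Claim 6 give
$$S_t(y)=S_t(y^i)\ge M+2H_1+\langle e,v\rangle=M+2H_1+g(v)+\langle w,v\rangle.\tag{7}$$

*Phase 2.* Reserve no dates. Let the phase last at least one period, and long enough that all later $(k+1)$-columns are recurrent. Reversing all of its signs if necessary, which preserves the bounds of Lemma 5, make the sum of $\omega_t(y_t-\langle b^j,v\rangle)$ over the phase nonnegative. By (7), inequality (6) then holds for $i=k+1$ at the end of the phase. During the phase, (7) and Lemma 5 give $S_t(y)\ge M+H_1-F(1)\ge M$.

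*Phase 3.* Move $a$ back through the points $a(v,\theta)$ to $a(v,0)$, and then monotonically to $0$. Call the end date $t_{k+1}$. Now $w=e$, so the invariant is restored.

At every date of the stage, $a$ has one of the two forms in Claim 6. So whenever (6) is in force for $y^i$, we have $S_t(y^i)\ge M+H_1-1\ge M$. This covers $y^1,\dots,y^k$ throughout the stage and $y$ in phase 3. We checked $y$ in phase 2, and before phase 2 its sums are those of an earlier record. Since $t_k\to\infty$, induction gives $y^i\in R^M(\omega)$ for all $i$. Every choice above can be taken to be the first of countably many options that satisfies a Borel condition, so $\tau$ is Borel. ■

We can now state the main result. For any function $m:\mathbb N\to\mathbb R$ with $m(t)\le t$, let
$$R_m=\{(\omega,x):S_t(\omega,x)\ge m(t)\text{ for all but finitely many }t\}.$$
Let $q(m)$ be the probability that a simple symmetric random walk is at least $m(t)$ at all but finitely many dates $t$. By the Hewitt–Savage law, $q(m)$ is 0 or 1.

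**Theorem 8** *Consider the noise $R_m$.*

1. *If $\sup m=\infty$, there is a Borel immune test.*
2. *If $\sup m<\infty$ and $q(m)=0$, there is a Borel good test, but every Borel test that passes the expert is manipulable.*
3. *If $q(m)=1$, every test that passes the expert has $T_\lambda=X$.*

**Proof.** (1) If $x,x'\in R_m(\omega)$, then for all large $t$
$$\#\{i\le t:x_i=x'_i\}\ge\tfrac12\left(S_t(\omega,x)+S_t(\omega,x')\right)\ge m(t).$$
For each $n$, the set of pairs that agree at least $m(t)$ times by every date $t\ge n$ is closed. It has empty interior, because any two histories can be continued so as to disagree forever. Thus $C_2(R_m)$ is category 1, and Theorem 1 applies.

(2) For fixed $\omega$ and $x$ drawn from $\lambda$, the sums $S_t(\omega,x)$ form a simple random walk. So the closed sets $\{(\omega,x):S_t(\omega,x)\ge m(t)\text{ for all }t\ge n\}$ have $\lambda$-null sections, and Proposition 3 gives a Borel good test. Next take an integer $M\ge\max\{0,\sup m\}$. Then $R^M\subset R_m$, so a test that passes the expert under $R_m$ does so under $R^M$. If it is Borel, it is manipulable by Proposition 7 and Theorem 4.

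(3) Fix $x$. For $\lambda$-almost every $\omega$ we have $x\in R_m(\omega)$. Hence $x\in R_m(B)$ whenever $\lambda(B)=1$. ■

By the law of the iterated logarithm, a margin that eventually equals $-\gamma\sqrt{2t\log\log t}$ falls in the first case for $\gamma<0$, in the second for $0\le\gamma<1$, and in the third for $\gamma>1$.

## 3 Discussion and extensions

In Theorem 8 the lower bound appears only when half of the record may be wrong. Other kinds of noise produce it with very few interventions. Suppose that the realization is a panel of series $\omega=(\omega^1,\omega^2,\dots)\in X^{\mathbb N}$, and that Alice sees an index which occasionally replaces its constituent by a newer one. Let $\varphi:\mathbb N\to\mathbb N$ be nondecreasing and unbounded, with $1\le\varphi(t)\le\sqrt t$. The possible records are $x_t=\omega^{\kappa(t)}_t$, where $\kappa$ is nondecreasing and $\kappa\le\varphi$. There are fewer than $\varphi(t)$ replacements by date $t$, and $\varphi$ may grow as slowly as we like.

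**Proposition 9** *For this noise there is a Borel good test, and every Borel test that passes the expert is manipulable. If each record involves only finitely many replacements, with no bound on their number, there is a Borel immune test.*

**Proof.** The noise is closed. Each realization produces at most $(t+1)^{\varphi(t)}=o(2^t)$ histories of length $t$, so Proposition 3 applies.

Let $\tau(y^1,\dots,y^k)$ be the first date at which $\varphi\ge k+1$. If a sequence obeys $\tau$, take $\omega=(y^1,y^2,\dots)$. The record $y^{k+1}$ is obtained by following the splicing of an earlier record until that date and then switching to series $k+1$. So $\tau$ is a waiting rule, and Theorem 4 applies.

For the last assertion, there are countably many eventually constant $\kappa$. Each defines a noise for which $C_2$ lies in the diagonal. Take the union of the tests that Theorem 1 gives for them. ■

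Our definitions protect the expert from unfavorable errors and measure the non-expert's prospects in the space of records. Alice may also fear that the errors are chosen to help Bob. Let $R'(\omega)$ be the set of realizations that share a possible record with $\omega$, and suppose that $R'$, as a noise from $\Omega$ to $\Omega$, satisfies the hypotheses of Theorem 1. Let $T'$ and $B_\mu$ be the resulting test and sets (1). The analytic sets $\{(\mu,x):x\in R(B_\mu)\}$ and $\{(\mu,x):x\in R(\Omega\setminus T'_\mu)\}$ are disjoint, so a Borel test contains the first and misses the second. This test passes the expert. For every lottery, outside a category 1 set of realizations, Bob almost surely fails it on all possible records. The argument applies, for example, when the wrong entries have upper density below $1/4$, since then $R'\subset R_m$ with $m(t)=\sqrt t$.

Dekel and Feinberg also consider finite approximations, in which Alice accepts a small type I error in order to reject in finite time. These offer no escape from the lower bound. Under the noises of Theorem 8(2) and Proposition 9, Theorem 4 shows that a Borel test with error $\alpha$ can be passed on every record with probability arbitrarily close to $1-\alpha$, which is the expert's own guarantee.

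Finally, the continuum hypothesis shows why we need the definability assumptions. Dekel and Feinberg support their notion of smallness by the Sierpiński–Erdős duality. Under the continuum hypothesis there is an involution $f$ of the real line that exchanges Lebesgue null sets and category 1 sets (Oxtoby, 1980, Chapter 19). Suppose that Alice cannot tell $\omega$ from $f(\omega)$. Each class has at most two points. Yet if $B$ has probability one under a normal distribution, then the complement of $f(B)$ is category 1, so no good test exists. Thus Corollary 2 cannot be proved for arbitrary equivalence relations.

The same hypothesis helps Alice in the middle case of Theorem 8, by an argument in the spirit of Dekel and Feinberg (2006). It yields an increasing chain $(N_\xi)_{\xi<\omega_1}$ of category 1 sets such that every category 1 set lies in one of them. If a good test exists, let $T_\mu$ be the first $N_\xi$ that contains $R(B)$ for some Borel $B$ with $\mu(B)=1$. Let $\bar\mu$ be the mean of a lottery $\zeta$. A Borel set of $\bar\mu$-probability one has $\mu$-probability one for $\zeta$-almost every $\mu$, so $T_\mu\subset T_{\bar\mu}$ almost surely. This test is therefore immune. With exact records, Olszewski and Sandroni replaced the continuum hypothesis by an explicit construction. Theorem 8 shows that no Borel replacement exists once half of the record may be wrong. We do not know whether a non-Borel immune test for that case can be obtained from the usual axioms alone.
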